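# The Worst-case Factor of the Modified Span Bound for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modified span bound is a continuous criterion for support vector machine (SVM) model selection. It bounds the leave-one-out (loo) error if removing an instance never changes the other support vectors. We determine how much it can miss without this assumption. Consider two-class L2-SVM problems whose radius margin bound is at most $\rho$, and fix the smoothing parameter $\eta$. As $\rho\to\infty$, the largest ratio of the number of loo errors to the modified span bound is $(1+o(1))\ln\rho/(2\eta\ln\ln\rho)$. For suitable distributions, the same factor is lost against the expected test error. If $\eta$ may depend on $\rho$, the ratio stays bounded exactly when $\eta$ is at least of order $\ln\rho$, and it is at most $1+o(1)$ when $\eta\ge\frac12\ln\rho$. We also find the exact asymptotic factor for the number of large loo residuals in L2 support vector regression.

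## 1 Introduction

SVM parameters are often selected by minimizing an estimate of the loo error that needs only one trained model. The span estimates are derived by assuming that the set of support vectors survives each deletion. This assumption often fails, so one would like to know what the estimates guarantee without it. We answer this question for the modified span bound of Chapelle, Vapnik, Bousquet, and Mukherjee (2002), in the form that Chang and Lin (2005) state for classification and extend to regression.

For instances $\mathbf x_i\in R^n$ with labels $y_i\in\{1,-1\}$, $i=1,\dots,l$, L2-SVM is the problem

$$
\min_{\mathbf w,b,\boldsymbol\xi}\ \frac12\mathbf w^T\mathbf w+\frac C2\sum_{i=1}^l\xi_i^2
\quad\text{subject to}\quad y_i(\mathbf w^T\phi(\mathbf x_i)+b)\ge1-\xi_i . \tag{1.1}
$$

Write $f(\mathbf x)=\mathbf w^T\phi(\mathbf x)+b$ for its decision function and $f^t$ for the function trained without instance $t$. The number of loo errors is

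$$
loo=|\{t\mid y_tf^t(\mathbf x_t)\le0\}|.
$$

Our upper bounds allow any kernel. Our examples use either the linear kernel or the RBF kernel $e^{-\|\mathbf x-\mathbf x'\|^2/(2\sigma^2)}$.

Several known loo bounds need no assumption on the support vectors. Those of Jaakkola and Haussler (1999), Zhang (2003), and Raginsky and Recht (2026) depend on the norms of the feature vectors. So does the sharp test error bound of Hanneke and Kontorovich (2026). Vapnik and Chapelle (2000) also give such a bound, but it multiplies a constrained span by the diameter of the data. Their exact span formula requires unchanged support vectors, as does its weighted version (Sarafis, Diou, and Delopoulos 2018). For $\ell_1$-regularized regression, Auddy, Zou, Rahnama Rad, and Maleki (2023) analyze a related approximation when the active set changes, under a random design.

The closest observation is in (Gold and Sollich 2003). For an SVM without a separate bias, they note that the modified span tends to the Jaakkola–Haussler bound as $\eta\to\infty$. We know of no published result that says how large $\eta$ must be, or what the worst case is at a fixed $\eta$. We give an upper bound and examples that agree in the leading constant. For instance, with $\eta=0.1$ the modified span bound can be smaller than one while all but eight instances are loo errors.

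Section 2 recalls the bounds under study. Section 3 states the results for classification, and Section 4 treats regression. Section 5 discusses their scope, and Section 6 concludes. Proofs are collected in the appendices.

## 2 Radius Margin and Span Bounds: a Review

### 2.1 Radius Margin Bound

Let $\mathbf e_i$ be the $i$th unit vector, let $\mathbf e$ be the vector of ones, and put $\boldsymbol\psi_i=(\phi(\mathbf x_i),\mathbf e_i/\sqrt C)$. These vectors are linearly independent, and (1.1) is the hard-margin problem

$$
\min\ \tfrac12\|\tilde{\mathbf w}\|^2\quad\text{subject to}\quad y_i\tilde f(\boldsymbol\psi_i)\ge1,
\qquad \tilde f(\boldsymbol\psi)=\tilde{\mathbf w}^T\boldsymbol\psi+b. \tag{2.1}
$$

Its multipliers $\boldsymbol\alpha\ge\mathbf 0$ are unique. With $\mathcal F=\{i\mid\alpha_i>0\}$, the optimality conditions give

$$
\tilde{\mathbf w}=\sum_i\alpha_iy_i\boldsymbol\psi_i,\qquad \mathbf y^T\boldsymbol\alpha=0,\qquad y_i\tilde f(\boldsymbol\psi_i)=1\ \ (i\in\mathcal F). \tag{2.2}
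$$

Consequently $\|\tilde{\mathbf w}\|^2=\mathbf e^T\boldsymbol\alpha\ge2\alpha_t$ for every $t$.

Let $\tilde R$ be the radius of the smallest ball containing the $\boldsymbol\psi_i$. The radius margin bound (Vapnik and Chapelle 2000) is

$$
loo\le RM\equiv4\tilde R^2\|\tilde{\mathbf w}\|^2 .
$$

When both classes are present, $\tilde f$ takes the values $1$ and $-1$ on the data, so $RM\ge4$.

### 2.2 Modified Span Bound

For $\eta>0$ and $t\in\mathcal F$, define

$$
\tilde S_t^2=\min_{\sum_i\lambda_i=1}\ \Big\|\boldsymbol\psi_t-\sum_i\lambda_i\boldsymbol\psi_i\Big\|^2+\eta\sum_i\frac{\lambda_i^2}{\alpha_i}, \tag{2.3}
$$

where all sums run over $\mathcal F\setminus\{t\}$. The modified span bound is

$$
B_\eta=\sum_{t\in\mathcal F}\alpha_t\tilde S_t^2 . \tag{2.4}
$$

It is nondecreasing in $\eta$, and $\eta=0$ gives the original span bound. If the support vectors are unchanged during the loo procedure, then $loo\le B_\eta$ (Chang and Lin 2005, Section 2.2).

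Taking $\lambda_i=\alpha_i/(\mathbf e^T\boldsymbol\alpha-\alpha_t)$ in (2.3) shows that

$$
B_\eta\le RM+2\eta. \tag{2.5}
$$

## 3 The Worst Case for Classification

The following condition makes $f$ and all $f^t$ unique.

**Assumption 1** *Each class contains at least two instances.*

### 3.1 An Upper Bound

For $H>0$, set

$$
\kappa=\max\Big(1,\frac H\eta\Big),\qquad \delta=\sqrt{\frac{1+\ln\kappa}{H}},\qquad U(H,\eta)=(1+30\delta)\frac{\kappa}{1+\ln\kappa}. \tag{3.1}
$$

We call $(H,\eta)$ *admissible* if $\delta\le1/2$. For each $\eta$, this holds for all sufficiently large $H$.

Our first lemma describes the change of the decision function caused by deleting an instance that is a loo error.

**Lemma 1** *Let Assumption 1 hold, and let $H\ge\ln(2\sqrt{RM})$. If instance $t$ is a loo error, then $t\in\mathcal F$, and there is an affine function $g^t(\boldsymbol\psi)=(\mathbf u^t)^T\boldsymbol\psi+c^t$ such that the numbers $z_i^t=y_ig^t(\boldsymbol\psi_i)$ satisfy*

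$$
z_t^t=-1,\qquad 0\le z_i^t\le e^H-1\ \ (i\in\mathcal F\setminus\{t\}),\qquad
\|\mathbf u^t\|^2+\sum_{i\in\mathcal F\setminus\{t\}}\alpha_iz_i^t\le\alpha_t. \tag{3.2}
$$

See Appendix A for the proof. The usual derivation of a loo bound would now compare each error with its own term of (2.4). We instead use all the functions $g^t$ together. Their sign pattern forces a determinant to be large, and this in turn forces the sum (2.4) to be large.

**Lemma 2** *Let $\boldsymbol\psi_i$, $i\in\mathcal F$, be at least two linearly independent vectors, with arbitrary weights $\alpha_i>0$ and signs $y_i$. Suppose every $t$ in a set $E\subseteq\mathcal F$ has an affine function satisfying* (3.2). *If $(H,\eta)$ is admissible, then $|E|\le U(H,\eta)B_\eta$.*

Appendix B proves this lemma. Combining the two lemmas gives a loo bound that permits any change of the support vectors.

**Theorem 1** *Under Assumption 1, if $H\ge\ln(2\sqrt{RM})$ and $(H,\eta)$ is admissible, then*

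$$
loo\le U(H,\eta)\,B_\eta .
$$

### 3.2 Examples

Let $err$ denote the probability that the trained classifier is wrong on a new instance. For a sample containing only one class, put $B_\eta=RM=0$.

**Theorem 2** *Let $\eta>0$ and $0<\gamma\le1$, let $J$ and $m$ be positive integers, and put*

$$
\rho_0=\big((8J^3)^{27}/\gamma\big)^{2m+2}.
$$

*The following statements hold for the linear kernel and for the RBF kernel.*

1. *There are a data set of $l=Jm+(J+1)(J+3)$ instances satisfying Assumption 1, and finite SVM parameters, such that $RM<\rho_0$ and*
$$
loo\ge Jm,\qquad B_\eta<Jm\gamma+(J+8)\eta .
$$

2. *For every sufficiently large $l$, there are a finitely supported distribution and finite SVM parameters such that, for $l$ independent instances, $RM<\rho_0$ always holds and*
$$
l\,\mathrm E[err]\ge(J-2)m,\qquad \mathrm E[B_\eta]<Jm\gamma+(J+8)\eta .
$$

The construction is in Appendix C. It places $J$ support vectors on each of $m$ widely separated scales. Apart from small components, all of them lie in one space of dimension $J+1$. The modified span bound counts about $\eta$ per dimension and at most $\gamma$ per point. Nevertheless, each point is needed: without it, the hyperplane can move away from all points on the later scales at once.

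The choice $J=1$ and $\gamma=\min(1,\eta/m)$ gives a simple consequence.

**Corollary 1** *For every $\eta>0$ and $l\ge9$, some L2-SVM problem with the RBF kernel and $l$ instances has $loo\ge l-8$ and $B_\eta<10\eta$.*

The original span bound and the count $|\{t\mid\alpha_t\tilde S_t^2\ge1\}|$ are both at most $B_\eta$, so the examples apply to them too.

### 3.3 The Exact Factor

Let $\Phi(\eta,\rho)$ be the supremum of $loo/B_\eta$ over all kernels, all $C$, and all data sets that satisfy Assumption 1 and $RM\le\rho$.

**Theorem 3** *Let $\rho\to\infty$, allow $\eta>0$ to depend on $\rho$, and put $L=(\ln\rho)/(2\eta)$.*

1. *If $L\to\infty$ and $\ln L=o(\ln\rho)$, then $\Phi(\eta,\rho)=(1+o(1))L/\ln L$. In particular, for fixed $\eta$,*
$$
\Phi(\eta,\rho)=(1+o(1))\,\frac{\ln\rho}{2\eta\ln\ln\rho}.
$$

2. *Under the conditions of part 1, there are sample sizes, distributions, and RBF parameters for which every sample has $RM\le\rho$ and*
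$$
\mathrm E[err]\ge(1-o(1))\,\frac L{\ln L}\cdot\frac{\mathrm E[B_\eta]}l>0 .
$$

3. *$\Phi(\eta,\rho)$ stays bounded if and only if $L$ does. If $\eta\ge\frac12\ln\rho$, then $\Phi(\eta,\rho)\le1+o(1)$.*

Appendix D derives this result from Theorems 1 and 2.

## 4 The Worst Case for Regression

With real targets $y_i$, L2 support vector regression (L2-SVR) is problem (2.1) with the constraints replaced by

$$
|\tilde f(\boldsymbol\psi_i)-y_i|\le\epsilon. \tag{4.1}
$$

Each instance now has two multipliers $\alpha_i$ and $\alpha_i^*$, at most one of them positive. Define $\mathcal F$ and $B_\eta$ as before, using $\alpha_i+\alpha_i^*$ as the weight. The bound of Chang and Lin (2005) on the sum of absolute loo residuals is $B_\eta+l\epsilon$. We retain their condition for uniqueness.

**Assumption 2** *The full problem and every loo problem have a support vector.*

The counterpart of a classification error is a residual that exceeds $\epsilon$ by a given $\tau>0$:

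$$
loo_\tau=|\{t\mid |f^t(\mathbf x_t)-y_t|\ge\epsilon+\tau\}|.
$$

When the support vectors do not change, the proof of Chang and Lin (2005, Theorem 2) gives $\tau\,loo_\tau\le B_\eta$. In general, the width of the tube plays the role of $\sqrt{RM}$.

**Theorem 4** *Consider L2-SVR problems satisfying Assumption 2.*

1. *If $H\ge\ln(1+2\epsilon/\tau)$ and $(H,\eta/\tau)$ is admissible, then $\tau\,loo_\tau\le U(H,\eta/\tau)B_\eta$.*

2. *For fixed $\eta$ and $\tau$, as $\epsilon\to\infty$, the supremum of $\tau\,loo_\tau/B_\eta$ over data sets, kernels, and $C$ is*
$$
(1+o(1))\,\frac{\tau\ln\epsilon}{\eta\ln\ln\epsilon}.
$$

Appendix E contains the proof. Unlike the factor for classification, this one does not depend on the radius or the margin.

## 5 Discussion

Chang and Lin (2005) use $\eta=0.1$ for regression, and Gold and Sollich (2003) use $\eta=1$ for classification. Both report that the precise value matters little within a reasonable range. Our results do not contradict these experiments. The examples have widely separated scales, repeated instances, and large parameters, and the distribution in Theorem 2 depends on $l$.

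For classification, the results show that no fixed $\eta$ gives a bound valid for all data, even after multiplication by a constant. A small increase of $\eta$ is enough, however. The value $\eta=\frac12\ln RM$ is available after one training run, and it makes $B_\eta$ a loo bound up to a factor tending to one as $RM\to\infty$. By (2.5), the resulting $B_\eta$ never exceeds $RM+\ln RM$.

We have not optimized the constant 30 in (3.1), and the convergence is slow. When $L$ tends to a constant larger than one, we prove that $\Phi$ is bounded but do not determine its limit.

## 6 Conclusions

We have found the worst-case factor of the modified span bound for L2-SVM, including its leading constant at any fixed smoothing parameter. The loss also occurs against the expected test error, and smoothing of logarithmic size is necessary and sufficient to keep the loo ratio bounded. Two questions remain open. One is the smallest $c$ for which $\eta=c\ln\rho$ gives $\Phi\le1+o(1)$. The other is the worst case for L1-SVM and L1-SVR, where bounded support vectors break the sign pattern in (3.2).

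## A Proof of Lemma 1

Let $\tilde f^t$, with weight vector $\tilde{\mathbf w}^t$, solve (2.1) without constraint $t$. The $t$th slack coordinate of $\tilde{\mathbf w}^t$ is zero, so $\tilde f^t(\boldsymbol\psi_t)=f^t(\mathbf x_t)$. If $\alpha_t=0$, then $\tilde f^t=\tilde f$ and there is no error. Hence $t\in\mathcal F$.

Put $g=\tilde f^t-\tilde f$, $\mathbf u=\tilde{\mathbf w}^t-\tilde{\mathbf w}$, and $r=-y_tg(\boldsymbol\psi_t)$. A loo error means $r\ge1$. Feasibility of $\tilde f^t$ and (2.2) give

$$
y_ig(\boldsymbol\psi_i)\ge0\ \ (i\in\mathcal F\setminus\{t\}),\qquad
\tilde{\mathbf w}^T\mathbf u=\sum_{i\in\mathcal F}\alpha_iy_ig(\boldsymbol\psi_i). \tag{A.1}
$$

Since $\tilde f$ is feasible for the loo problem, optimality of $\tilde f^t$ implies $(\tilde{\mathbf w}^t)^T(\tilde{\mathbf w}-\tilde{\mathbf w}^t)\ge0$. Thus $\|\mathbf u\|^2+\tilde{\mathbf w}^T\mathbf u\le0$, that is,

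$$
\|\mathbf u\|^2+\sum_{i\in\mathcal F\setminus\{t\}}\alpha_iy_ig(\boldsymbol\psi_i)\le\alpha_tr. \tag{A.2}
$$

Set $g^t=g/r$. As $r\ge1$, everything in (3.2) follows except the upper bound on $z_i^t$. For that bound, $\|\mathbf u^t\|^2\le\alpha_t\le\|\tilde{\mathbf w}\|^2$ gives

$$
1+z_i^t\le2+2\tilde R\|\mathbf u^t\|\le2+\sqrt{RM}\le2\sqrt{RM}\le e^H.\qquad\square
$$

## B Proof of Lemma 2

### B.1 A Spectral Lower Bound on $B_\eta$

Let $\bar{\boldsymbol\psi}$ be the $\boldsymbol\alpha$-weighted mean of the $\boldsymbol\psi_i$, and let $X$ have rows $\sqrt{\alpha_i}(\boldsymbol\psi_i-\bar{\boldsymbol\psi})^T$, $i\in\mathcal F$. By linear independence, the null space of $XX^T$ is spanned by the unit vector $\mathbf o_0$ proportional to $(\sqrt{\alpha_i})_i$. Complete it to an orthonormal eigenbasis $\mathbf o_0,\mathbf o_1,\dots$, with positive eigenvalues $\mu_1\ge\mu_2\ge\cdots$. Write $\chi(\mu)=\eta\mu/(\eta+\mu)$.

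Substituting $v_i=\lambda_i\sqrt{\alpha_t/\alpha_i}$ in (2.3) gives

$$
\alpha_t\tilde S_t^2=\min\big\{\|X^T(\mathbf e_t-\mathbf v)\|^2+\eta\|\mathbf v\|^2\ \big|\ \mathbf o_0^T\mathbf v=(\mathbf o_0)_t,\ v_t=0\big\}.
$$

Without the constraint $v_t=0$, the problem separates in the eigenbasis and has value $\eta(\mathbf o_0)_t^2+\sum_{j\ge1}\chi(\mu_j)(\mathbf o_j)_t^2$. Summing over $t$ yields

$$
B_\eta\ge\eta+\sum_{j\ge1}\chi(\mu_j). \tag{B.1}
$$

The sum is $\eta$ times an effective dimension in the sense of Zhang (2005).

### B.2 A Determinant Inequality

**Lemma 3** *Let $P$ be a nonnegative square matrix with zero diagonal and column sums $p_t\le1$. Then $\det(I-P)\ge\prod_t\sqrt{1-p_t}$.*

**Proof.** A matrix of order one is zero, so assume the order is at least two. The determinant is affine in each column. With the column sums fixed, it therefore attains its minimum when each column $t$ equals $p_t\mathbf e_{\pi(t)}$ for some $\pi(t)\ne t$. In that case,

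$$
\det(I-P)=\prod_{\text{cycles }Z\text{ of }\pi}\Big(1-\prod_{t\in Z}p_t\Big).
$$

Each cycle $Z$ contains two distinct indices $t$ and $t'$. Its factor is at least

$$
\max(1-p_t,1-p_{t'})\ge\sqrt{(1-p_t)(1-p_{t'})}\ge\prod_{i\in Z}\sqrt{1-p_i}.
$$

The cycles are disjoint, so the claim follows. $\square$

Fix a nonempty $T\subseteq E$ with $k$ elements. For distinct $i,t\in T$, put $P_{it}=\alpha_iz_i^t/\alpha_t$, and put $P_{tt}=0$. Denote the column sums by $p_t(T)$, and let $q_t=\|\mathbf u^t\|^2/\alpha_t$. By (3.2),

$$
p_t(T)+q_t\le1. \tag{B.2}
$$

Define the $|\mathcal F|\times k$ matrix $W$ by $W_{it}=\sqrt{\alpha_i/\alpha_t}\,g^t(\boldsymbol\psi_i)$. With $D=\operatorname{diag}(\alpha_t)_{t\in T}$, its rows in $T$ form the matrix

$$
-\operatorname{diag}(y_t)_{t\in T}\,D^{-1/2}(I-P)D^{1/2}.
$$

The Cauchy–Binet formula and Lemma 3 give

$$
\det(W^TW)\ge\prod_{t\in T}(1-p_t(T)). \tag{B.3}
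$$

Column $W_t$ equals $X\mathbf u^t/\sqrt{\alpha_t}$ plus a multiple of $\mathbf o_0$. The vectors $X^T\mathbf o_j/\sqrt{\mu_j}$, $j\ge1$, are orthonormal. Using this fact and (3.2), we get

$$
\sum_{j\ge1}\frac{(\mathbf o_j^TW_t)^2}{\mu_j}\le q_t,\qquad
\|W_t\|^2=1+\sum_{i\ne t}\frac{\alpha_i(z_i^t)^2}{\alpha_t}\le e^H. \tag{B.4}
$$

Set $q=e^{-\delta H}$ and $\Lambda=e^H/q^2$. Let $\Gamma$ have eigenvectors $\mathbf o_j$ and eigenvalues $\bar\mu_0=\Lambda$ and $\bar\mu_j=\min(\mu_j,\Lambda)$, $j\ge1$. From (B.4), $W_t^T\Gamma^{-1}W_t\le q_t+q^2$. Eigenvalue interlacing and Hadamard's inequality now give

$$
\frac{\det(W^TW)}{\bar\mu_0\cdots\bar\mu_{k-1}}\le\det(W^T\Gamma^{-1}W)\le\prod_{t\in T}(q_t+q^2). \tag{B.5}
$$

### B.3 Counting the Errors

Write $\beta=1+\ln\kappa=\delta^2H\ge1$. We claim that

$$
\beta+\ln\mu\le(1+4\delta)\kappa\chi(\mu)\qquad(0<\mu\le\Lambda). \tag{B.6}
$$

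Let $s=\beta+\ln\mu$, so that $s\le(1+\delta)^2H$. We may assume $s>0$. Since $\kappa\eta\ge H$,

$$
\frac{s}{\kappa\chi(\mu)}\le se^{1-s}+\frac sH.
$$

If $s\le\delta H$, the right side is at most $1+\delta$. Otherwise $s>1/\delta$, and $se^{1-s}\le4/(es)\le1.5\delta$. The right side is then at most $1.5\delta+(1+\delta)^2\le1+4\delta$. This proves (B.6).

Sum (B.6) over $\bar\mu_0,\dots,\bar\mu_{k-1}$, and use (B.1), (B.3), and (B.5). Whenever all $p_t(T)<1$, we obtain

$$
\sum_{t\in T}\Big(\beta+\ln\frac{1-p_t(T)}{q_t+q^2}\Big)\le(1+4\delta)\kappa B_\eta. \tag{B.7}
$$

Split $E$ into $E_1=\{t\in E\mid q_t\ge q\}$ and $E_2=E\setminus E_1$. Note that $q\le e^{-1/\delta}\le\delta/e$.

For $T=E_1$, (B.2) shows that each term of (B.7) is at least

$$
\beta-\ln(1+q)\ge\beta(1-q)\ge\beta/(1+\delta/2).
$$

For $E_2$, form a random subset $T'$ by keeping each element independently with probability $1/4$. Given $t\in T'$, the expectation of $p_t(T')$ is at most $1/4$. So $p_t(T')\le1/2$ with conditional probability at least $1/2$. Discard the elements for which this fails. Some outcome leaves a set $T$ with $|T|\ge|E_2|/8$ and $p_t(T)\le1/2$ for all $t\in T$. Since $2(1+q)<e$, each term of (B.7) for this $T$ is at least

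$$
\beta-\ln\big(2q(1+q)\big)\ge\beta/\delta.
$$

Adding the two estimates gives

$$
|E|\le\Big(1+\frac\delta2+8\delta\Big)(1+4\delta)\frac\kappa\beta B_\eta\le(1+30\delta)\frac\kappa\beta B_\eta.\qquad\square
$$

## C Proof of Theorem 2

We construct a family of hyperplanes indexed by the leaves of a tree. We then construct points whose presence in the training set determines which hyperplane is optimal.

Let $Q=1$ for part 1 and $Q=J^2$ for part 2. Set

$$
G=8JQ,\qquad M=G^{20}/\gamma,\qquad N=MG^7,\qquad \nu=NG^2/M^2=\gamma G^{-11},
$$

and let $a_s=MN^{1-s}$ for $s=1,\dots,m+1$. Then $N^{2m+2}\le\rho_0$. We repeatedly use $\sum_{s\ge r}a_s\le2a_r$ and the fact that $J+1$ and $J(Q+1)$ are at most $G/4$.

### C.1 The Tree

For $\mathbf d\in\{0,\dots,Q\}^J$ and $\mathbf p=(\mathbf X,Y)\in R^J\times R$, define

$$
\Delta_{\mathbf d}(\mathbf p)=Y-2\mathbf d^T\mathbf X+\mathbf d^T\mathbf d,\qquad
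A_{\mathbf d}(\mathbf p)=M\big(\mathbf X-\mathbf d+G\Delta_{\mathbf d}(\mathbf p)\mathbf e,\ G^2\Delta_{\mathbf d}(\mathbf p)\big).
$$

The affine map $A_{\mathbf d}$ sends $\mathbf c_{\mathbf d}=(\mathbf d,\mathbf d^T\mathbf d)$ to zero. Its inverse at $(\mathbf X',Y')$ is

$$
\mathbf X=\mathbf d+\frac{\mathbf X'-Y'\mathbf e/G}M,\qquad Y=\frac{Y'}{MG^2}+2\mathbf d^T\mathbf X-\mathbf d^T\mathbf d.
$$

In the maximum norm, $\Delta_{\mathbf d}$, $A_{\mathbf d}$, and $A_{\mathbf d}^{-1}$ have Lipschitz constants at most $3G/8$, $MG^3$, and $G/M$, respectively.

A *leaf* is a sequence $\omega=(\mathbf d_1,\dots,\mathbf d_m)$, and $d_{sk}$ denotes the $k$th entry of $\mathbf d_s$. Define

$$
\mathbf p_{m+1}(\omega)=\mathbf 0,\qquad \mathbf p_s(\omega)=A_{\mathbf d_s}^{-1}(\mathbf p_{s+1}(\omega)).
$$

As $\|\mathbf c_{\mathbf d}\|_\infty\le G^2/2$, backward induction gives

$$
\|\mathbf p_s(\omega)\|_\infty\le G^2,\qquad\|\mathbf p_s(\omega)-\mathbf c_{\mathbf d_s}\|_\infty\le G^3/M. \tag{C.1}
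$$

For a sequence $v=(\mathbf d_1,\dots,\mathbf d_{s-1})$, let $P_v=A_{\mathbf d_{s-1}}\circ\cdots\circ A_{\mathbf d_1}$. This is the identity when $v$ is empty. If $v$ is a prefix of $\omega$, then $P_v(\mathbf p_1(\omega))=\mathbf p_s(\omega)$.

Suppose $\omega$ and $\omega'$ first differ at position $r$, and let $v$ be the prefix of $\omega$ of length $s-1$. The Lipschitz bounds imply

$$
\begin{aligned}
\|\mathbf p_s(\omega')-\mathbf p_s(\omega)\|_\infty&\le2G^2(G/M)^{r-s}&&(s\le r),\\
\|P_v(\mathbf p_1(\omega'))-\mathbf p_s(\omega)\|_\infty&\le2G^2(MG^3)^{s-r}&&(s>r).
\end{aligned}\tag{C.2}
$$

**Lemma 4** *If $v$ has length at most $m$ and is not a prefix of $\omega$, then every coordinate of $P_v(\mathbf p_1(\omega))$ is at least $Q+1$.*

**Proof.** Let $\Omega=\{(\mathbf X,Y)\mid Q+1\le X_k\le2Y/G\text{ for all }k\}$, and write $\Delta=\Delta_{\mathbf d}(\mathbf p)$. Suppose

$$
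\Delta\ge1/2,\qquad\|\mathbf X-\mathbf d\|_\infty\le G\Delta/2. \tag{C.3}
$$

Then the first $J$ coordinates of $A_{\mathbf d}(\mathbf p)$ lie between $MG\Delta/2$ and $3MG\Delta/2$, and the last is $MG^2\Delta$. So $A_{\mathbf d}(\mathbf p)\in\Omega$.

At the first position where $v$ and $\omega$ differ, $A_{\mathbf d}$ is applied to a point within $1/G$ of some $\mathbf c_{\mathbf d'}$ with $\mathbf d'\ne\mathbf d$. Since $\Delta_{\mathbf d}(\mathbf c_{\mathbf d'})=\|\mathbf d-\mathbf d'\|^2\ge1$, we have $\Delta\ge5/8$. Also $\|\mathbf X-\mathbf d\|_\infty\le Q+1\le G/4$. Thus (C.3) holds.

If $\mathbf p\in\Omega$, then $2\mathbf d^T\mathbf X\le Y/2$ for every $\mathbf d$. Hence $\Delta\ge Y/2\ge1/2$ and $\|\mathbf X-\mathbf d\|_\infty\le4\Delta/G$, so (C.3) holds again. All later maps therefore keep the point in $\Omega$. $\square$

### C.2 The Hyperplanes

For a leaf $\omega$, $1\le s\le m$, and $1\le k\le J$, put

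$$
\zeta_{sk}(\omega)=d_{sk}-(\mathbf p_s(\omega))_k,\qquad
\theta_s=\sqrt{\frac\gamma{Ga_s}},\qquad
V_\omega=M^2+\sum_{s=1}^ma_s\sum_{k=1}^J(d_{sk}+1)^2.
$$

Then $|\zeta_{sk}|\le G^3/M$ and $M^2\le V_\omega\le2M^2$. Define

$$
\mathbf w_\omega^\circ=\Big(\mathbf p_1(\omega),\ 1,\ \big(2\zeta_{sk}(\omega)/\theta_s\big)_{s,k}\Big),\qquad
\mathbf w_\omega=(\mathbf w_\omega^\circ,h_\omega),\qquad
f_\omega(\mathbf x)=\mathbf w_\omega^T\mathbf x+1,
$$

where $h_\omega>0$ is chosen so that $\frac12\|\mathbf w_\omega\|^2=V_\omega$. This is possible, with $h_\omega\ge M$, because

$$
\|\mathbf w_\omega^\circ\|^2\le G^5/4+1+G^8/(\gamma M)\le M.
$$

Suppose $\omega$ and $\omega'$ first differ at position $r$. Apply (C.2) to the first block and to the coordinates with $s<r$, and apply (C.1) to those with $s\ge r$. This gives

$$
\|\mathbf w_\omega^\circ-\mathbf w_{\omega'}^\circ\|^2
\le\frac{G^5a_r}M+\frac{2G^6a_r}\gamma\sum_{j\ge1}\nu^j+\frac{4G^8a_r}{\gamma M^2}\le\frac{a_r}4.
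$$

Moreover, $|V_\omega-V_{\omega'}|\le G^2a_r/8$. Hence

$$
|h_\omega^2-h_{\omega'}^2|\le G^2a_r/4+\sqrt{Ma_r}\le M\sqrt{a_r},
$$

so $|h_\omega-h_{\omega'}|\le\sqrt{a_r}/2$. Altogether,

$$
\|\mathbf w_\omega-\mathbf w_{\omega'}\|^2\le a_r/2. \tag{C.4}
$$

### C.3 The Points

For an affine function $F(\mathbf p)=\mathbf c^T\mathbf p+c_0$, let $[F]=(\mathbf c,c_0,\mathbf 0,0)$, so that $\mathbf w_\omega^T[F]=F(\mathbf p_1(\omega))$. Let $\mathbf e_{sk}$ be the unit vector for coordinate $(s,k)$ in the third block. The positive class consists of:

- the origin;
- the points $\mathbf x(\omega,k)=[(P_\omega)_k]$, for every leaf $\omega$ and $1\le k\le J+1$;
- the *threshold points* $\mathbf x(v,k,j)=2[(P_v)_k-j]+\theta_s\mathbf e_{sk}$, for $1\le s\le m$, every $v$ of length $s-1$, $1\le k\le J$, and $0\le j\le Q$.

By the definition of $\zeta_{sk}$ and Lemma 4,

$$
\begin{aligned}
\mathbf w_\omega^T\mathbf x(v,k,j)&=2(d_{sk}-j)&&\text{if $v$ is a prefix of $\omega$, and is positive otherwise;}\\
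\mathbf w_\omega^T\mathbf x(\omega',k)&=0&&\text{if $\omega'=\omega$, and is positive otherwise.}
\end{aligned}\tag{C.5}
$$

We assign weights $a_\omega(\mathbf x)$ to the positive points with $f_\omega(\mathbf x)=1$. For the prefix $v$ of length $s-1$, the point $\mathbf x(v,k,d_{sk})$ gets weight $a_s(d_{sk}+1)$, and we say it has level $s$. Each $\mathbf x(\omega,k)$ gets weight $a_{m+1}$ and has level $m+1$. The total weight on level $s$ is at most $Ga_s/4$. The origin gets the weight that brings the sum to $V_\omega$. This weight is at least $M^2/2$.

The negative class has one point for each leaf:

$$
\mathbf n_\omega=\frac1{V_\omega}\Big(\sum_{\mathbf x}a_\omega(\mathbf x)\mathbf x-\mathbf w_\omega\Big), \tag{C.6}
$$

where the sum is over the positive points just weighted. Let $\mathcal S_\omega$ consist of these positive points and $\mathbf n_\omega$, and give $\mathbf n_\omega$ weight $V_\omega$. The origin, the points $\mathbf x(\omega,k)$, and $\mathbf n_\omega$ are the $J+3$ *anchors* of $\omega$.

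**Lemma 5** *The set $\mathcal S_\omega$ is affinely independent. Moreover, $f_\omega(\mathbf n_\omega)=-1$, and $f_{\omega'}(\mathbf n_\omega)<-1$ for $\omega'\ne\omega$.*

**Proof.** Only $\mathbf n_\omega$ has a nonzero last coordinate. Among the other points of $\mathcal S_\omega$, each threshold point has its own coordinate $(s,k)$. The points $\mathbf x(\omega,k)$ are linearly independent because $P_\omega$ is invertible. This proves affine independence.

The equality $f_\omega(\mathbf n_\omega)=-1$ follows from (C.6) and $\|\mathbf w_\omega\|^2=2V_\omega$. The last claim is equivalent to

$$
V_{\omega'}-V_\omega-\sum_{\mathbf x}a_\omega(\mathbf x)\,\mathbf w_{\omega'}^T\mathbf x>\frac12\|\mathbf w_\omega-\mathbf w_{\omega'}\|^2, \tag{C.7}
$$

with the sum taken as in (C.6).

Let the leaves first differ at position $r$, and split the left side by levels. The origin and the levels below $r$ contribute zero. Level $r$ contributes

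$$
a_r\sum_k\big[(d'_{rk}+1)^2-(d_{rk}+1)^2-2(d_{rk}+1)(d'_{rk}-d_{rk})\big]=a_r\|\mathbf d_r'-\mathbf d_r\|^2\ge a_r.
$$

On a level $s>r$, (C.1) and (C.2) give $\mathbf w_{\omega'}^T\mathbf x\le5G^2(MG^3)^{s-r}$. The contribution of this level is therefore at least

$$
-\frac{G^2a_s}{16}-\frac54G^3a_s(MG^3)^{s-r}\ge-2G^3a_rG^{-4(s-r)}.
$$

These losses add up to at most $4a_r/G\le a_r/2$. So the left side of (C.7) is at least $a_r/2$, while the right side is at most $a_r/4$ by (C.4). $\square$

We also need the size of the configuration. The linear part of $(P_v)_k$ has 1-norm at most $(MG^3)^m$. Evaluating $(P_v)_k$ at $\mathbf p_1(\omega)$, for a leaf $\omega$ with prefix $v$, shows that its constant term is at most $2G^2(MG^3)^m$ in absolute value. Every positive point thus has norm at most

$$
5G^2(MG^3)^m+N^{m/2}\le N^m.
$$

By (C.6), every negative point has norm at most $2N^m$.

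Let $\omega^*$ be the leaf whose entries all equal $Q$. By (C.5) and Lemma 5, $yf_{\omega^*}(\mathbf x)\ge1$ at every point. Also $\|\mathbf w_{\omega^*}\|^2\le4M^2$. Hence, for any training set drawn from these points and containing both labels, the linear hard-margin SVM exists, and its radius margin bound is at most

$$
64M^2N^{2m}<N^{2m+2}\le\rho_0. \tag{C.8}
$$

### C.4 The Modified Span Bound of the Construction

A training set drawn from the above points *fits* $\omega$ if:

- it contains $\mathcal S_\omega$;
- each anchor of $\omega$ occurs at least $J+1$ times;
- all its points outside $\mathcal S_\omega$ satisfy $yf_\omega(\mathbf x)>1$.

For the linear kernel, let $C\to\infty$. For the RBF kernel, put $C=\sigma^4$ and let $\sigma\to\infty$. The use of a wide RBF kernel to approximate a linear one follows Keerthi and Lin (2003).

**Lemma 6** *Fix a training set drawn from the above points and containing both labels. In either limit, $f$ converges pointwise to the linear hard-margin classifier, and $\limsup RM<\rho_0$. If the set fits $\omega$, then the limiting classifier is $f_\omega$ and*

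$$
\limsup B_\eta\le Jm\gamma+(J+7.5)\eta.
$$

**Proof.** In the RBF case, multiply all extended feature vectors by $\sigma$. This divides the multipliers by $\sigma^2$ and leaves $f$, $RM$, and $B_\eta$ unchanged. In both cases we now have $\|\boldsymbol\psi_i-\boldsymbol\psi_j\|^2\to\|\mathbf x_i-\mathbf x_j\|^2$. The same holds for distances to the extended feature vector $\boldsymbol\psi$ of a test point $\mathbf x$, whose slack coordinates are zero.

The radius, the distance between the convex hulls of the classes, and the dual objective on $\{\mathbf y^T\boldsymbol\alpha=0\}$ are continuous functions of these squared distances. Since $\mathbf e^T\boldsymbol\alpha$ is four divided by the squared distance between the hulls, the multipliers stay bounded. Each of their limit points is therefore optimal for the limiting dual. The claim on $RM$ follows from (C.8). For a support vector $i$,

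$$
f(\mathbf x)=y_i-\frac12\sum_j\alpha_jy_j\big(\|\boldsymbol\psi_j-\boldsymbol\psi\|^2-\|\boldsymbol\psi_j-\boldsymbol\psi_i\|^2\big).
$$

Passing to the limit along convergent subsequences of $\boldsymbol\alpha$ proves the convergence of $f$.

Now suppose the set fits $\omega$. By (C.6) and Lemma 5, $f_\omega$ and the assigned weights satisfy the hard-margin optimality conditions. Affine independence determines the total multiplier at each point. By uniqueness and symmetry, copies of a point have equal multipliers at finite $C$. So if a point of $\mathcal S_\omega$ has weight $a$ and occurs $n'$ times, each copy has limiting multiplier $a/n'$. Points outside $\mathcal S_\omega$ have multipliers tending to zero. Their modified spans stay bounded, as one sees by putting $\lambda=1$ on a copy of the origin. They contribute nothing in the limit.

For a copy of an anchor, choose $\boldsymbol\lambda$ uniform on the other $n'-1$ copies. Its limiting contribution is at most $\eta/(n'-1)$. All anchors together contribute at most

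$$
(J+3)(1+1/J)\eta\le(J+7)\eta.
$$

Next, take a threshold point $\mathbf x=\mathbf x(v,k,d_{sk})$ of $\mathcal S_\omega$. Since $P_v=A_{\mathbf d_s}^{-1}\circ\cdots\circ A_{\mathbf d_m}^{-1}\circ P_\omega$,

$$
(P_v)_k=(\mathbf p_s(\omega))_k+\sum_{k'=1}^{J+1}c_{k'}(P_\omega)_{k'},\qquad\|\mathbf c\|_1\le(G/M)^{m+1-s}.
$$

It follows that

$$
\mathbf x=\sum_{k'}2c_{k'}\mathbf x(\omega,k')-2\zeta_{sk}(\omega)[1]+\theta_s\mathbf e_{sk}.
$$

In (2.3), place total coefficient $2c_{k'}$ on $\mathbf x(\omega,k')$, and place the remaining coefficient on the origin. The latter is at most 2 in absolute value. Divide each coefficient equally among copies. Every copy of $\mathbf x$ then has

$$
\limsup\tilde S_t^2\le\frac{4G^6}{M^2}+\theta_s^2+\eta\Big(\frac{4(G/M)^{2(m+1-s)}}{a_{m+1}}+\frac8{M^2}\Big).
$$

After multiplication by the weight of $\mathbf x$, the first two terms are at most $G^7/M+\gamma/4\le\gamma$. The remaining terms, weighted and summed over all threshold points, are at most

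$$
\eta\sum_{s=1}^m\Big(G\nu^{m+1-s}+\frac{2Ga_s}{M^2}\Big)\le\frac\eta2.
$$

There are $Jm$ threshold points in $\mathcal S_\omega$, so the lemma follows. $\square$

### C.5 Proof of Part 1

Here $Q=1$. Take each threshold point of $\mathcal S_{\omega^*}$ once and each anchor $J+1$ times. This set has the stated size, satisfies Assumption 1, and fits $\omega^*$.

Consider first the linear hard-margin problem. Delete the threshold point $t$ with indices $(s,k)$, whose multiplier is $2a_s$. Let $\omega'$ be obtained from $\omega^*$ by changing $d_{sk}$ to zero. By (C.5) and Lemma 5, $f_{\omega'}$ satisfies every remaining constraint. The optimal objective therefore drops by at least $V_{\omega^*}-V_{\omega'}=3a_s$.

Let $\mathbf w$ and $\mathbf w^t$ be the solutions before and after the deletion. Convexity and the argument for (A.1) give

$$
3a_s\le\tfrac12\|\mathbf w\|^2-\tfrac12\|\mathbf w^t\|^2\le\mathbf w^T(\mathbf w-\mathbf w^t)\le2a_s\big(1-f^t(\mathbf x_t)\big).
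$$

Thus $f^t(\mathbf x_t)\le-1/2$. Apply Lemma 6 to the full set and to these $Jm$ subsets. All claims of part 1 hold once the parameters are sufficiently large. $\square$

### C.6 Proof of Part 2

Here $Q=J^2$. Call a threshold point *rare* if $j\ge1$. Give each rare point probability $1/(Jl)$, and divide the remaining probability equally among all other points. As $l\to\infty$, the counts of the rare points converge in distribution to independent Poisson variables of mean $1/J$.

Call a sample *good* if every point that is not rare occurs at least $J+1$ times. The probability of a good sample tends to one.

Define a leaf $\omega$ from the sample, one position at a time. Given $v=(\mathbf d_1,\dots,\mathbf d_{s-1})$, let $d_{sk}$ be the largest $j\ge1$ for which $\mathbf x(v,k,j)$ occurs, or zero if there is none. By (C.5) and Lemma 5, a good sample fits this leaf. Also, $f_\omega(\mathbf x(v,k,j))\le-1$ for every $j>d_{sk}$.

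For a given $l$ there are finitely many possible samples. By Lemma 6, one choice of parameters gives $RM<\rho_0$ for all samples and, for all good samples,

$$
B_\eta\le Jm\gamma+(J+7.75)\eta,\qquad err\ge\frac1{Jl}\sum_{s,k}(Q-d_{sk}).
$$

On the other samples, $B_\eta\le\rho_0+2\eta$ by (2.5). Since $\rho_0$ does not depend on $l$, the claimed bound on $\mathrm E[B_\eta]$ holds for large $l$.

In the Poisson limit, the prefix $v$ is independent of the counts on level $s$. So $Q-d_{sk}\ge i$ has probability $e^{-i/J}$ for $1\le i\le Q$. Therefore

$$
\liminf_{l\to\infty}l\,\mathrm E[err]\ge m\sum_{i=1}^{J^2}e^{-i/J}\ge Jm\,e^{-1/J}(1-e^{-J})>(J-2)m.\qquad\square
$$

## D Proof of Theorem 3

For the upper bounds, apply Theorem 1 with $H=\ln(2\sqrt\rho)$, so that $\kappa=(1+o(1))\max(1,L)$. Under the conditions of part 1, $\delta\to0$ and $U=(1+o(1))L/\ln L$. If $L$ is bounded, then $\delta\to0$ and $U$ is bounded. If $L\le1$, then $U\to1$.

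For the lower bounds in parts 1 and 2, apply Theorem 2 with $\gamma=1/L$ and $J=\lceil\ln L\rceil$. Let $m$ be the largest integer for which $\rho_0\le\rho$. We have $\ln((8J^3)^{27}/\gamma)=(1+o(1))\ln L$. Since $\ln L=o(\ln\rho)$, it follows that $m\to\infty$ and

$$
m=(1+o(1))\frac{\ln\rho}{2\ln L}=(1+o(1))\frac{\eta L}{\ln L}.
$$

Both $loo/B_\eta$ in the first example and $l\,\mathrm E[err]/\mathrm E[B_\eta]$ in the second are at least

$$
\frac{(J-2)m}{Jm\gamma+(J+8)\eta}=(1+o(1))\frac L{\ln L}.
$$

Finally, suppose $L$ is unbounded, and pass to a subsequence on which $L\to\infty$. Replacing $\eta$ by $\max(\eta,1)$ cannot increase $\Phi$. After this replacement, the conditions of part 1 hold. Hence $\Phi$ is unbounded. $\square$

## E Proof of Theorem 4

Dividing the targets, $\epsilon$, and $\eta$ by $\tau$ divides the multipliers, the residuals, and $B_\eta$ by $\tau$. So we may assume $\tau=1$.

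For $i\in\mathcal F$, let $s_i$ be the sign of $\alpha_i^*-\alpha_i$. The optimality conditions are

$$
\tilde{\mathbf w}=\sum_{i\in\mathcal F}(\alpha_i+\alpha_i^*)s_i\boldsymbol\psi_i,\qquad
\sum_{i\in\mathcal F}(\alpha_i+\alpha_i^*)s_i=0,\qquad
y_i-\tilde f(\boldsymbol\psi_i)=s_i\epsilon.
$$

By Assumption 2, deleting an instance outside $\mathcal F$ does not change the solution. Such an instance is not counted in $loo_1$.

For $t\in\mathcal F$, put $g=\tilde f^t-\tilde f$ and $r=-s_tg(\boldsymbol\psi_t)$. The constraints (4.1) give

$$
0\le s_ig(\boldsymbol\psi_i)\le2\epsilon\qquad(i\in\mathcal F\setminus\{t\}).
$$

The derivation of (A.2) applies with signs $s_i$ and weights $\alpha_i+\alpha_i^*$. It shows that $r\ge0$, and hence $|f^t(\mathbf x_t)-y_t|=\epsilon+r$. If $t$ is counted in $loo_1$, then $r\ge1$, and $g/r$ satisfies (3.2) whenever $e^H\ge1+2\epsilon$. Lemma 2 proves part 1. Taking $H=\ln(1+2\epsilon)$ gives the upper bound in part 2.

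For the lower bound, we turn classification into regression, as in (Pontil, Rifkin, and Evgeniou 1999). Take a classification problem satisfying Assumption 1 and $RM\le4\epsilon^2$. Replace each label $y_i$ by the target $(\epsilon+1)y_i$. The constraints (4.1) become

$$
1\le y_i\tilde f(\boldsymbol\psi_i)\le1+2\epsilon.
$$

Comparing instance $i$ with a support vector of its own class shows that the classification solution has

$$
y_i\tilde f(\boldsymbol\psi_i)\le1+2\tilde R\|\tilde{\mathbf w}\|\le1+2\epsilon.
$$

The same holds for each loo solution on its training instances, because $\|\tilde{\mathbf w}^t\|\le\|\tilde{\mathbf w}\|$. The regression problems therefore have the same solutions and weights as the classification problems. In particular, Assumption 2 holds and $B_\eta$ is unchanged.

Each classification loo error has regression residual at least $\epsilon+1$. The supremum in part 2 is thus at least $\Phi(\eta,4\epsilon^2)$. By Theorem 3, this equals $(1+o(1))\ln\epsilon/(\eta\ln\ln\epsilon)$. $\square$
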